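# Finding DISSL's Critical Batch Size by Characterizing Its Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

DISSL is a non-contrastive self-supervised objective designed to recover the equivalence classes of an augmentation without large batches of negatives. Its guarantee uses the exact marginal entropy of a teacher, whereas the algorithm uses the entropy of a batch average. We determine the global minimizers of the batched loss for idealized augmentations with $N$ classes and batch size $B$. As the weight of the entropy term grows, the optimal teacher passes through $N$ phases with explicit thresholds. In phase $r$, every cluster mixes exactly $r$ classes. In the limit in which exact DISSL learns sample-optimal encoders, batched DISSL then merges classes, and when $r$ divides $N$ its representations have dimension exactly $N/r-1$. If the entropy term outweighs the determinism terms, sample optimality has a sharp critical batch size, proportional to $N$. Otherwise, batches of size two suffice.

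## 1 Introduction

We study invariant self-supervised learning (ISSL), in which augmentations partition the inputs into $N$ equivalence classes and downstream labels are constant on each class. Dubois et al. [1] describe ideal encoders for this setting. These are invariant and have dimension at least $N-1$. They also derive an objective, DISSL, that learns such encoders. A teacher clusters the inputs, a student distills the teacher, and a reward on the teacher's marginal entropy keeps different classes apart. This reward replaces the negatives of contrastive learning.

The marginal is not available during training, so Algorithm 1 of [1] substitutes a batch average. In the TinyImageNet experiments, the entropy of 16384 clusters is estimated from 512 examples. Entropy is nonlinear, and more training steps do not remove the resulting bias. This raises the question: *which representations minimize the loss that batched DISSL actually optimizes?*

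The answer is governed by one number $\theta<1$, which is positive exactly when the entropy reward outweighs the terms that favor a deterministic teacher.

- If $\theta\le 0$, the optimal teacher recovers the classes for every batch size $B\ge2$.
- If $\theta>0$, each optimal cluster mixes exactly $r$ classes, where $r$ is explicit and $N/r<(B-1)/\theta$. A sufficiently large entropy reward makes the teacher ignore its input.
- With the normalized student of [1], the encoder inherits this mixing. For fixed $\theta>0$, it is sample optimal above a critical batch size $b^*(\theta)N$. Below that size, it loses asymptotically at least half of the dimensions it needs.

The main tool is the exact lower convex envelope of the InfoNCE loss, as a function of entropy, on $N$ equiprobable classes. All proofs are in the appendices.

## 2 Problem statement

### 2.1 Invariant self-supervised learning

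A finite input space $\mathcal X$ is partitioned into $N\ge2$ classes, indexed by $M:\mathcal X\to[N]$. A function is *invariant* if it is constant on each class. Augmentations produce two views $X,X^+$, each with a full-support law $p$.

Until Section 4 we assume *idealized augmentations*: the classes are equiprobable, and the two views are independent draws from the same class. The consistency result for DISSL in [1] covers this setting.

An encoder $\phi:\mathcal X\to\mathbb R^d$ is *population optimal* if every invariant labeling is realized by a linear probe, with a bias allowed. It is *sample optimal* if it also minimizes the worst-case expected risk of empirical risk minimizers at every sample size. We need two facts.

- An invariant encoder with affinely independent class representations is population optimal, by interpolation. Every invariant population-optimal encoder is sample optimal [1, Appendix B.2].
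- If one can pick an input from each class so that their representations are affinely dependent, then the encoder is not population optimal, by Radon's theorem.

### 2.2 Batched DISSL

A teacher $q(\cdot|x)$ and a student $s(\cdot|x)$ are distributions on $C$ clusters. Let $X_1,\dots,X_B$ be independent draws from $p$, with $B\ge2$. Writing $H$ for entropy in nats, define

$$H_B(q)=\mathbb E\,H\Big(\frac1B\sum_{i=1}^Bq(\cdot|X_i)\Big),\qquad h(q)=\mathbb E\,H(q(\cdot|X)),$$

$$\mathrm{CE}(q,s)=-\mathbb E\sum_m q(m|X)\log s(m|X^+).$$

**Definition 1.** For multipliers $\lambda,\beta>0$, the *batched DISSL loss* is the expected output of Algorithm 1 of [1]:

$$\mathcal L(q,s)=-\lambda H_B(q)+\beta\,\mathrm{CE}(q,q)+\mathrm{CE}(q,s).$$

The teacher is unconstrained. We consider two students.

- A *free student* is unconstrained, which idealizes the implementation. Here we set $\theta=1-(1+\beta)/\lambda$.
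- A *normalized student* has $s(m|x)\propto\exp\langle w_m,\phi(x)\rangle$, with unit vectors $w_m,\phi(x)\in\mathbb R^d$, as in the theory of [1]. Here we set $\theta=1-\beta/\lambda$ and take both multipliers large with $\theta$ fixed.

## 3 Theoretical framework for idealized augmentations

### 3.1 Characterizing optimal teachers

We first reduce the loss to a problem about one cluster, and then solve that problem.

**Batches make DISSL contrastive.** Draw a cluster $\hat M\sim q(\cdot|X_1)$. By exchangeability of the batch,

$$H_B(q)=h(q)+\log B-\mathbb E\log\frac{\sum_{i=1}^Bq(\hat M|X_i)}{q(\hat M|X_1)}.\tag{1}$$

The last expectation is an InfoNCE loss with the teacher as critic [2, 3]. So the teacher can raise its batch entropy either by distinguishing the examples in a batch or by being uncertain. Once it distinguishes most of a batch, finer distinctions gain little.

**A single cluster.** For an invariant teacher, let $\pi_m$ be the probability of cluster $m$, and let $u^m$ be the law of the class given that cluster. For a probability vector $u$ on $[N]$, put

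$$\Lambda(u)=\mathbb E\log\Big(1+\sum_{i=2}^B\frac{u_{J_i}}{u_{J_1}}\Big),$$

where $J_1\sim u$ and $J_2,\dots,J_B$ are uniform, all independent. The last expectation in (1) equals $\sum_m\pi_m\Lambda(u^m)$, and the loss reduces to minimizing $\Lambda(u)-\theta H(u)$ for each cluster.

If $u$ is uniform on $r$ classes, then $H(u)=\log r$ and $\Lambda(u)=\ell(r/N)$, where

$$\ell(\alpha)=\mathbb E\log(1+Z_\alpha),\qquad Z_\alpha\sim\mathrm{Bin}(B-1,\alpha).$$

**Definition 2.** The *thresholds* are

$$\theta_r=\frac{\ell((r+1)/N)-\ell(r/N)}{\log(1+1/r)},\qquad 1\le r\le N-1.$$

They are positive and strictly increasing (Proposition 1). For $\theta$ different from all thresholds, the *mixing number* $r(\theta)$ is the $r\in[N]$ with $\theta_{r-1}<\theta<\theta_r$, where $\theta_0=-\infty$ and $\theta_N=\infty$.

The function $\Lambda-\theta H$ need not be convex or concave. Nevertheless, uniform distributions on subsets always minimize it.

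**Theorem 1.** For every probability vector $u$ on $[N]$, the point $(H(u),\Lambda(u))$ lies on or above the polygonal line through the points $(\log r,\ell(r/N))$, $r\in[N]$. If $\theta$ is not a threshold, the minimizers of $\Lambda-\theta H$ are exactly the uniform distributions on $r(\theta)$ classes.

**Assembling the clusters.** Call an invariant teacher *$r$-regular* if each class is spread uniformly over $Cr/N$ clusters and each cluster receives exactly $r$ classes. Such teachers exist whenever $N$ divides $Cr$: give cluster $m$ the classes $(m-1)r+1,\dots,mr$ modulo $N$. For $C=N$, the $1$-regular teachers are the maximal invariants that DISSL is meant to learn.

**Theorem 2.** Let the student be free. Every minimizer of $\mathcal L$ has an invariant teacher and $s=q$.

- **Recovery.** If $\theta\le0$ and $C\ge N$, no minimizer shares a cluster between two classes. If $\theta<0$, the minimizing teachers are exactly those that send the classes deterministically to distinct clusters. This part holds for arbitrary class probabilities.
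- **Mixing.** If $\theta>0$ is not a threshold and $N$ divides $C\,r(\theta)$, the minimizing teachers are exactly the $r(\theta)$-regular ones.

### 3.2 The impact of batch size on downstream performance

We first locate the thresholds. Let $\ell_\infty(c)=\mathbb E\log(1+\mathrm{Poisson}(c))$.

**Proposition 1.** The thresholds satisfy

$$0<\theta_1<\dots<\theta_{N-1}<1-\frac1{2B},\qquad \theta_r\le\frac{(B-1)r}{N}.$$

In particular, $N/r(\theta)<(B-1)/\theta$ for $0<\theta<1$. If $N\to\infty$ and $B/N\to b\in[0,\infty)$, then

$$\theta_1\to\frac{\ell_\infty(2b)-\ell_\infty(b)}{\log2}.$$

This limit increases continuously and strictly from $0$ to $1$ with $b$.

Let $b^*(\theta)$ be the value of $b$ at which the limit equals $\theta$.

With a free student, the loss does not distinguish between $r$-regular teachers. Some give each class its own set of clusters. Others merge the classes into groups of size $r$. A normalized student breaks this tie in favor of merging.

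**Theorem 3.** Let the student be normalized, with $C=N$ and $d\ge N-1$. Fix a non-threshold $\theta<1$ with $r=r(\theta)<N$. For all sufficiently large $\beta$, every minimizing encoder has the following properties.

1. If $r$ divides $N$, the encoder is invariant and its representations span exactly $N/r-1$ dimensions. Every limit of such encoders as $\beta\to\infty$ merges the classes into $N/r$ groups of size $r$, placed at the vertices of a centered regular simplex. For $r=1$, the encoder is sample optimal.
2. If $r\ge2$, the representations of any $N$ inputs, one from each class, span at most $\big(\sqrt{N/r}+50\sqrt r\big)^2$ dimensions.

In the first case with $r\ge2$, DISSL converges to the ideal representation for a coarser equivalence relation, whose groups are arbitrary. On that limit, every probe, linear or not, has error at least $1-1/r$ when predicting the class.

**Corollary 1 (Critical batch size).** Let the student be normalized, with $C=N$ and $d\ge N-1$, and fix $\theta\in(0,1)$. Let $B,N\to\infty$ with $B/N\to b\in[0,\infty)$, along a sequence on which $\theta$ is not a threshold. For large $N$, and $\beta$ sufficiently large depending on $N$ and $B$:

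- if $b>b^*(\theta)$, every minimizing encoder is sample optimal;
- if $b<b^*(\theta)$, no minimizing encoder is population optimal.

## 4 Batched DISSL for arbitrary augmentations

In practice, augmentations overlap, classes are unbalanced, and $C$ may be smaller than $N$. The loss still gives almost no reward for distinguishing more than order $B$ groups.

Let $(X,X^+)$ have any law on a finite space, with $X\sim p$. Let the student be free, and suppose $0<\theta<(B-1)\log\frac B{B-1}$. The function $\psi(\alpha)=\ell(\alpha)-\theta\log\alpha$ then has a unique minimizer $\alpha^*\in(0,1)$, and $1/\alpha^*\le(B-1)\log2/\theta$ (Lemma 1). Put

$$\mathcal L^*=\lambda\big(\psi(\alpha^*)-\theta\log C-\log B\big).$$

**Proposition 2.**

1. For every teacher and student, with $\alpha_q=e^{h(q)}/C$,
$$\frac{\mathcal L(q,s)-\mathcal L^*}{\lambda}\ \ge\ \big[\psi(\alpha_q)-\psi(\alpha^*)\big]+\big[\log(\alpha_qBC)-\ell(\alpha_q)-H_B(q)\big],$$
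and both brackets are nonnegative.
2. Suppose $\mathcal X$ splits into $g\le C$ groups of equal $p$-mass, and the two views fall in different groups with probability at most $\eta\le1/2$. Then some teacher that sees only the group of its input satisfies
$$\mathcal L(q,q)\le\mathcal L^*+\frac\lambda2\Big(\log^2(g\alpha^*)+\frac{\theta g^2}{C^2}\Big)+2(1+\beta)\,\eta\log\frac{eC}{\eta}.$$

When $1\ll1/\alpha^*\ll C$, any balanced and nearly invariant partition into about $1/\alpha^*$ groups is therefore nearly optimal, however much finer structure the data contain.

## 5 Summary of insights and relation to previous work

**Multipliers.** Dubois et al. prove consistency for the exact marginal as $\lambda,\beta\to\infty$. With batches, the ratio of the multipliers decides the outcome. For idealized augmentations, a free student and $C\ge N$, any $\lambda<1+\beta$ gives exact recovery. At the other end, $\lambda\ge2B(1+\beta)$ forces a constant teacher. The term introduced to prevent collapse then causes it.

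**Entropy-regularized clustering.** Rewarding marginal entropy while penalizing conditional entropy goes back to Bridle et al. [4], and it appears in several later objectives [5, 7, 8]. The closest analysis is by Stratos [6], who derives the minibatch gradient bias of McAllester's objective [5] and finds it benign in experiments. That objective weights its two terms equally, which corresponds to $\theta=0$. Sansone et al. [9] characterize the minima of a related loss on a fixed sample. To our knowledge, the minimizers of the expected batched loss and the critical batch size had not been determined.

**InfoNCE.** Identity (1) is the known-conditional form of InfoNCE in Poole et al. [3]. The standard bound $\Lambda(u)\ge H(u)-\log(N/B)$ is vacuous at the optimum whenever $Br<N$. Theorem 2 of Ryu et al. [10] states the stronger bound $\Lambda(u)\ge\log(1+(B-1)e^{H(u)}/N)$. We cannot use it as stated, since $B=N=2$ and $u=(1,0)$ give $\Lambda(u)=\frac12\log2<\log\frac32$.

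Theorem 1 gives the exact convex envelope. The staircase vectors in its proof are those that Harremoës and Topsøe [11] found extremal for the index of coincidence. Our comparison argument uses the sign-change method of Karlin and Novikoff [12].

**Dimensionality.** Dimensional collapse has been attributed to strong augmentations and training dynamics [15], and the merging of classes to imbalance [14]. Theorem 3 shows both effects at global minimizers, with balanced classes and perfect augmentations. Its first part adapts the Jensen argument for neural collapse [13]. Its second part uses the principle that a matrix close to the identity has high rank [16].

## 6 Comparison with reported experiments

We ran no new experiments. The TinyImageNet run of [1, Appendix G.3] uses $B=512$, $C=16384$, $\lambda=2.3$ and $\beta=0.8$, so $\theta=5/23$. Then $b^*(\theta)\approx0.25$, and an unmixed teacher would need a batch of about a quarter of the number of classes. Also $1/\alpha^*\approx1410$. Setting both brackets of Proposition 2 to zero gives the middle column below.

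| Nats | Intended teacher, exact marginal | Batched optimum | Reported in [1] |
|---|---|---|---|
| Marginal entropy | 9.70 | 8.46 | about 8.4 |
| Conditional entropy | 0 | 2.45 | about 3.2 |

Dubois et al. suggest unbalanced classes as the likely cause of the low marginal entropy. The table shows that batching alone produces a shortfall of this size, as well as a far from deterministic teacher. The comparison is only suggestive. It assumes that the monitored entropy is the batch estimate, and the trained network is not a global minimizer.

## 7 Summary and outlook

We characterized the minimizers of batched DISSL. When $\theta>0$, the batch size limits how finely the teacher's clusters resolve the classes, and it limits the dimension learned by a normalized student. When $\theta\le0$, this limit disappears.

Our exact results assume idealized augmentations and independent sampling within a batch, and they exclude the threshold values. When $r$ does not divide $N$, we only bound the dimension, and the bound is probably loose for $r\gg\sqrt N$. We also do not determine which $r$-regular teacher gradient descent selects when the student is free.

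# Appendix

## A Preliminaries

**Notation.** Let $\omega(y)=y\log y$ and $\kappa(z)=z\log(1+1/z)$, both zero at the origin. The function $\kappa$ is concave, strictly increasing, and tends to $1$. For $1\le r\le N-1$ and $a\in[0,1]$, the *staircase* $v_{r,a}$ is the probability vector $(1,\dots,1,a,0,\dots,0)/(r+a)$ with $r$ ones.

We repeatedly use binomial size biasing: for $K_n\sim\mathrm{Bin}(n,\alpha)$, we have $\mathbb E[K_nf(K_n)]=n\alpha\,\mathbb Ef(K_{n-1}+1)$.

**Lemma 1 (Shape of $\ell$).** We have $\alpha\ell'(\alpha)=\mathbb E\kappa(Z_\alpha)\le(B-1)\alpha\log2$. The second derivative of $t\mapsto\ell(e^t)$ lies in $(0,1)$.

*Proof.* Differentiating the binomial law and size biasing give

$$\alpha\frac{d}{d\alpha}\mathbb Ef(Z_\alpha)=\mathbb E\big[Z_\alpha(f(Z_\alpha)-f(Z_\alpha-1))\big].$$

Take $f(z)=\log(1+z)$, and use $\kappa(z)\le z\log2$ for integers $z\ge0$. Then take $f=\kappa$. By concavity, $0<z(\kappa(z)-\kappa(z-1))\le\kappa(z)<1$ for $z\ge1$. ∎

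**Proof of Proposition 1.** The thresholds are slopes of consecutive chords of the increasing, strictly convex function $t\mapsto\ell(e^t)$. So they are positive, strictly increasing, and smaller than its slope at $t=0$. That slope is

$$\kappa(B-1)=1-\sum_{j\ge1}\frac1{j(j+1)B^j}<1-\frac1{2B}.$$

The bound on $\theta_r$ follows from $\ell'\le(B-1)\log2$ and $\log(1+1/r)\ge(\log2)/r$. Since $\theta<\theta_{r(\theta)}$, it gives the bound on $N/r(\theta)$ when $r(\theta)<N$. That bound is trivial when $r(\theta)=N$. Finally,

$$\theta_1\log2=\int_1^2\mathbb E\kappa(Z_{t/N})\frac{dt}t\ \longrightarrow\ \int_1^2\mathbb E\kappa(\mathrm{Poisson}(tb))\frac{dt}t=\ell_\infty(2b)-\ell_\infty(b)$$

by bounded convergence. The stated properties of the limit follow from those of $\kappa$. ∎

## B Proofs

### B.1 A single cluster (Theorem 1)

We first show that staircases minimize $\Lambda$ at fixed entropy.

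**Lemma 2 (Staircases are extremal).** If $v=v_{r,a}$ and $H(u)=H(v)$, then $\Lambda(u)\ge\Lambda(v)$. Equality holds only if $u$ is a permutation of $v$.

*Proof.* Let $T_u(t)=\frac1N\sum_je^{-tNu_j}$, so that $-T_u'(t)=\mathbb Ee^{-tNu_{J_1}}$. Let $\Psi(y)=\int_y^1(1-z^{B-1})\,dz$, which is strictly convex on $[0,1]$. Frullani's formula $\log(y/x)=\int_0^\infty(e^{-tx}-e^{-ty})\,dt/t$ and integration by parts give

$$\Lambda(u)=\int_0^\infty-T_u'(t)\big(1-T_u(t)^{B-1}\big)\frac{dt}t=\int_0^\infty\Psi(T_u(t))\frac{dt}{t^2}.$$

Put $\delta=T_u-T_v$. The same formula gives $\log N-H(u)=\int_0^\infty(e^{-t}+T_u'(t))\,dt/t$, and hence

$$\int_0^\infty\delta(t)\frac{dt}{t^2}=H(v)-H(u)=0.\tag{2}$$

The boundary terms vanish because $\Psi(T_u)$ and $\delta$ are bounded and are $O(t^2)$ at zero.

We next find the sign pattern of $\delta$. Define

$$\Delta(y)=\#\{j:Nu_j\le y\}-\#\{j:Nv_j\le y\},\qquad\Gamma(y)=\int_0^y\Delta.$$

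Let $y_2=N/(r+a)$. On $[0,y_2)$, the first count is nondecreasing and the second increases by at most one in total. As $\Delta$ is integer-valued, once it is positive it stays nonnegative on this interval. On $[y_2,\infty)$, we have $\Delta\le0$.

So for some $y_1\le y_2$, the function $\Gamma$ is nonincreasing on $[0,y_1]$, nondecreasing on $[y_1,y_2]$, and nonincreasing afterwards. It vanishes at zero. It also vanishes for large $y$, because $u$ and $v$ have the same sum. Hence there is a $y_0$ with $\Gamma\le0$ before $y_0$ and $\Gamma\ge0$ after it.

Two integrations by parts give

$$\frac{Ne^{ty_0}\delta(t)}{t^2}=\int_0^\infty e^{-t(y-y_0)}\Gamma(y)\,dy.$$

The right side is nonincreasing in $t$, since $(y-y_0)\Gamma(y)\ge0$. By (2), there is thus a $t_0>0$ with $\delta\ge0$ on $(0,t_0)$ and $\delta\le0$ on $(t_0,\infty)$. Convexity of $\Psi$ and (2) now give

$$\Lambda(u)-\Lambda(v)\ge\int_0^\infty\big[\Psi'(T_v(t))-\Psi'(T_v(t_0))\big]\delta(t)\frac{dt}{t^2}\ge0,$$

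because $\Psi'\circ T_v$ is decreasing. The first inequality is strict unless $T_u=T_v$, which means that $u$ is a permutation of $v$. ∎

To compare staircases with chords, we need a binomial inequality.

**Lemma 3 (Thinning).** For $\rho\in[1/2,1)$ and every integer $z\ge0$,

$$\mathbb E\log\frac{1+z}{1+\mathrm{Bin}(z,\rho)}\ge\frac z{1+z}\log\frac1\rho.$$

*Proof.* Let $n=z+1$ and $\hat\rho=\mathrm{Bin}(n,\rho)/n$. By size biasing, the claim is equivalent to $\mathbb E\omega(\hat\rho)\le(1-1/n)\,\omega(\rho)$.

Let

$$P(y)=\omega(\rho)+\omega'(\rho)(y-\rho)+c_2(y-\rho)^2+c_3(y-\rho)^3$$

be the Hermite interpolant of $\omega$ at $0,\rho,\rho,1$. Since $\omega'''<0$ on $(0,1)$, we have $c_3<0$. Since $\omega^{(4)}>0$, the error $\omega(y)-P(y)$ has the sign of $y(y-\rho)^2(y-1)$. Thus $\omega\le P$ on $[0,1]$.

The binomial moments give $\mathbb EP(\hat\rho)=\omega(\rho)+A/n+A'/n^2$, where

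$$A=c_2\rho(1-\rho),\qquad A'=c_3\rho(1-\rho)(1-2\rho)\ge0.$$

For $n=1$, this expectation is zero, so $A+A'=-\omega(\rho)$. For every $n$, it follows that $\mathbb E\omega(\hat\rho)\le\omega(\rho)+(A+A')/n=(1-1/n)\,\omega(\rho)$. ∎

**Lemma 4 (Staircases lie above chords).** For $a\in[0,1]$,

$$\Lambda(v_{r,a})-\theta_rH(v_{r,a})\ge c:=\ell(r/N)-\theta_r\log r.$$

*Proof.* Put $f(a)=(r+a)\big(\Lambda(v_{r,a})-\theta_rH(v_{r,a})-c\big)$. The definition of $\theta_r$ gives $f(0)=f(1)=0$. On the open face with $r+1$ positive coordinates, $\Lambda-\theta_rH$ is smooth and symmetric. Its barycenter is therefore a critical point, and $f'(1)=0$.

Among $B$ independent uniform classes, let $K$ count those in $[r]$, and let $K'$ count those equal to $r+1$. By exchangeability,

$$(r+a)\Lambda(v_{r,a})=\frac NB\,\mathbb E\omega(K+aK')-\omega(a).$$

Also $(r+a)H(v_{r,a})=\omega(r+a)-\omega(a)$. Let $K_0,K_0'$ be the corresponding counts among $B-1$ draws, and put $R=K_0/(1+K_0')$. Differentiating twice and size biasing by $K'$ give

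$$f''(a)=\mathbb E\frac1{R+a}-\frac{1-\theta_r}a-\frac{\theta_r}{r+a}.$$

*The set where $f''\ge0$ is an interval.* We have $a(r+a)f''(a)=\chi(a)-(1-\theta_r)r$, where $\chi(a)=\mathbb E\frac{a(r-R)}{R+a}$. Moreover,

$$(r+a)^2\chi'(a)=\mathbb E\Big[R(r-R)\Big(\frac{r+a}{R+a}\Big)^2\Big].$$

The integrand is nonincreasing in $a$, both for $R\le r$ and for $R>r$. So $\chi$ is first nondecreasing and then nonincreasing, and its superlevel sets are intervals.

*This interval contains $1$.* Put $\rho=r/(r+1)\ge1/2$ and $Z=K_0+K_0'$. Given $Z$, the count $K_0$ is $\mathrm{Bin}(Z,\rho)$. Since $1/(R+1)=1-K_0/(1+Z)$,

$$f''(1)=\rho\Big(\theta_r-\mathbb E\frac Z{1+Z}\Big).$$

By definition, $\theta_r\log(1/\rho)=\mathbb E\log\frac{1+Z}{1+K_0}$. Lemma 3, applied conditionally on $Z$, gives $f''(1)\ge0$.

Hence $f$ is concave on $[0,a_0]$ and convex on $[a_0,1]$, for some $a_0\in[0,1]$. On the second interval, $f(1)=f'(1)=0$ implies $f\ge0$. On the first, $f\ge\min(f(0),f(a_0))\ge0$. ∎

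**Proof of Theorem 1.** By continuity, every $u$ has the same entropy as some staircase $v_{r,a}$. This entropy lies in $[\log r,\log(r+1)]$. Lemmas 2 and 4 place $(H(u),\Lambda(u))$ on or above the corresponding chord.

The polygonal line has slopes $\theta_1<\dots<\theta_{N-1}$. A supporting line of non-threshold slope $\theta$ touches it only at the vertex $r=r(\theta)$. A minimizer therefore has $H(u)=\log r$ and $\Lambda(u)=\ell(r/N)$. By the equality case of Lemma 2, it is uniform on $r$ classes. ∎

### B.2 Optimal teachers (Theorem 2)

Put $U_\theta(q)=-H_B(q)+(1-\theta)h(q)$.

**Lemma 5 (Optimal teachers are invariant).** For either student, every minimizer has an invariant teacher. For a free student, it also has $s=q$ and $\mathcal L=\lambda U_\theta(q)$. For a normalized student and an invariant teacher, $\mathcal L=\lambda U_\theta(q)+\mathrm{CE}(q,s)$.

*Proof.* Let $\tilde q$ be the average of $q$ within each class. Conditioning on the classes in the batch and applying Jensen's inequality gives $H_B(\tilde q)\ge H_B(q)$. The views are independent given their class, so for every $s$,

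$$\mathrm{CE}(q,s)=\mathrm{CE}(\tilde q,s)=h(\tilde q)+\mathbb E\,\mathrm{KL}\big(\tilde q(\cdot|X)\,\|\,s(\cdot|X)\big).$$

Applying this also with $s=q$ yields $\mathcal L(q,s)\ge\mathcal L(\tilde q,s)+\beta\,\mathbb E\,\mathrm{KL}(\tilde q\,\|\,q)$. Thus $q=\tilde q$ at a minimizer. The other claims follow from the same display. ∎

**Proof of Theorem 2.** By Lemma 5, it suffices to minimize $U_\theta$ over invariant teachers. Identity (1) gives

$$U_\theta(q)+\log B=\mathbb E\log\frac{\sum_iq(\hat M|X_i)}{q(\hat M|X_1)}-\theta h(q).\tag{3}$$

The expectation is at least $\mathbb E\log\#\{i:M(X_i)=M(X_1)\}$, with equality exactly when no cluster is shared by two classes. For $\theta\le0$, the second term is nonnegative. For $\theta<0$, it vanishes only for deterministic teachers. Both bounds can be attained together when $C\ge N$, which proves recovery.

For equiprobable classes, the chain rule gives $h(q)=H(\pi)+\sum_m\pi_mH(u^m)-\log N$. So (3) equals

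$$\sum_m\pi_m\big(\Lambda(u^m)-\theta H(u^m)\big)-\theta H(\pi)+\theta\log N.$$

Let $\theta>0$. By Theorem 1, the sum attains its lower bound exactly when each $u^m$ with $\pi_m>0$ is uniform on $r=r(\theta)$ classes. The second term is smallest exactly when $\pi$ is uniform. Since $q(m|j)=N\pi_mu^m_j$, these two conditions say that $q$ is $r$-regular. Such a teacher exists by assumption. ∎

### B.3 Optimal encoders (Theorem 3)

Minimizers exist by compactness and lower semicontinuity. We begin with three reductions.

**Representatives.** For an invariant teacher, $\mathrm{CE}(q,s)=\mathbb EF_{M(X)}(\phi(X))$, where

$$F_j(z)=-\sum_mq(m|j)\langle w_m,z\rangle+\log\sum_me^{\langle w_m,z\rangle}.$$

At a minimizer, each $\phi(x)$ minimizes $F_{M(x)}$ on the unit sphere. Choose any input from each class $j$, and copy its representation $\phi_j$ to the whole class. The result is an invariant minimizer, and we work with these.

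Let $\Phi$ and $W$ have rows $\phi_j$ and $w_m$, with means $\bar\phi$ and $\bar w$. Put

$$Y=\Phi W^\top,\qquad Q_{jm}=q(m|j),\qquad S_{jm}=s(m|j),\qquad G=Q-S.$$

**Stationarity.** The first-order conditions on the spheres are $(GW)_j=\mu_j\phi_j$ and $(G^\top\Phi)_m=\nu_mw_m$, where $\mu_j=\sum_mG_{jm}Y_{jm}$ and $\nu_m=\sum_jG_{jm}Y_{jm}$. Equivalently,

$$(D-\tilde G)\begin{pmatrix}\Phi\\W\end{pmatrix}=0,\qquad D=\mathrm{diag}(\mu,\nu),\qquad\tilde G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.\tag{4}$$

**Limits.** Call $(Q,\Phi,W)$ a *limit triple* if it is a limit of invariant minimizers as $\beta\to\infty$. We have $\mathcal L=\lambda U_\theta+\mathrm{CE}$, with both terms continuous and $\mathrm{CE}$ bounded. So a limit teacher minimizes $U_\theta$, and it is $r$-regular by the proof of Theorem 2. In particular, $Q$ is doubly stochastic.

At every finite $\beta$, optimality shows that the minimizer's $\mathrm{CE}$ is at most that of any $r$-regular teacher with any normalized student. The same therefore holds for a limit triple. By compactness, any open condition satisfied by all limit triples holds for all invariant minimizers once $\beta$ is large.

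**Lemma 6 (The student merges classes).** Suppose $g=N/r\ge2$ is an integer. In a limit triple, the classes form $g$ groups of size $r$ at the vertices of a centered regular simplex. After reordering the clusters, $W=\Phi$ and $Q$ is the matrix that averages within groups.

*Proof.* Let $\alpha=r/N$, $a_j=\sum_mQ_{jm}Y_{jm}$, and $t_j=a_j-\langle\phi_j,\bar w\rangle$. The logits of the clusters assigned to class $j$ have mean $a_j$. The other logits have mean $a_j-t_j/(1-\alpha)$. Jensen's inequality on each of these two sets gives

$$F_j(\phi_j)\ge\zeta(t_j),\qquad\zeta(t):=\log N+\log\big(\alpha+(1-\alpha)e^{-t/(1-\alpha)}\big).$$

By Cauchy–Schwarz,

$$\frac1N\sum_jt_j=\frac1N\sum_{j,m}Q_{jm}\langle\phi_j-\bar\phi,\,w_m-\bar w\rangle\le\sqrt{(1-\|\bar\phi\|^2)(1-\|\bar w\|^2)}\le1.$$

Since $\zeta$ is convex and strictly decreasing, $\mathrm{CE}\ge\zeta(1)$. The configuration in the statement attains this value, so a limit triple has equality throughout.

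Equality forces $\bar\phi=\bar w=0$ and $\phi_j=w_m$ whenever $Q_{jm}>0$. It also forces all other logits to equal $-\alpha/(1-\alpha)=-1/(g-1)$. Fix a cluster assigned to class $j$. Its $r$ classes have representation $\phi_j$, and every other class has inner product $-1/(g-1)$ with $\phi_j$. This is the stated configuration. ∎

**Lemma 7 (Approximate merging).** For $r\ge2$, every limit triple satisfies

$$\|I-D\|_F+\|G\|_F<\sqrt{N/r}+50\sqrt r.$$

*Proof.* We first construct a competitor. Split the classes into $\lfloor N/r\rfloor\le d$ groups with sizes in $[r,2r)$. Give each group as many clusters as it has classes, and use an $r$-regular teacher within it. Map all classes and clusters of a group to one unit vector, with orthogonal vectors for different groups. Comparing with this competitor gives

$$\mathrm{CE}-\log N+1\le\log\big(1+2(e-1)r/N\big)\le3.5\,r/N.\tag{5}$$

For a random variable $y\in[-1,1]$, tilting by $e^{ty}$ multiplies every probability by at least $e^{-2t}$. The tilted variance is therefore at least $e^{-2t}\,\mathrm{Var}\,y$. Taylor's formula gives

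$$\log\mathbb Ee^y\ge\mathbb Ey+\mathrm{Var}\,y\int_0^1(1-t)e^{-2t}dt\ge\mathbb Ey+\tfrac14\mathrm{Var}\,y.$$

Apply this to each row of $Y$, and put $\epsilon=\frac1N\sum_{j,m}Q_{jm}(1-Y_{jm})$. We obtain

$$\mathrm{CE}-\log N+1\ge\epsilon+\langle\bar\phi,\bar w\rangle-\tfrac14\|\bar w\|^2+\frac{\|Y\|_F^2}{4N^2}.$$

Since $1-Y_{jm}=\frac12\|\phi_j-w_m\|^2$, Jensen's inequality gives $\|\bar\phi-\bar w\|^2\le2\epsilon$. Completing the square,

$$\langle\bar\phi,\bar w\rangle-\tfrac14\|\bar w\|^2=\tfrac34\|\bar w\|^2+\langle\bar\phi-\bar w,\bar w\rangle\ge-\tfrac13\|\bar\phi-\bar w\|^2\ge-\tfrac23\epsilon.$$

With (5), this yields $N\epsilon\le10.5\,r$ and $\|Y\|_F^2\le14\,rN$.

Now write

$$1-\mu_j=\sum_mQ_{jm}(1-Y_{jm})+\sum_mS_{jm}Y_{jm},$$

and decompose $1-\nu_m$ in the same way. The $2N$ first summands lie in $[0,2]$ and total $2N\epsilon$, so their squares sum to at most $42r$. Since $S_{jm}\le e^2/N$, Cauchy–Schwarz bounds the sum of squares of the second summands by $2e^4\|Y\|_F^2/N\le28e^4r$. Thus

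$$\|I-D\|_F\le\big(\sqrt{42}+e^2\sqrt{28}\big)\sqrt r<46\sqrt r.$$

Finally, $\|G\|_F\le\|Q\|_F+\|S\|_F\le\sqrt{N/r}+e$. ∎

**Proof of Theorem 3.** *Part 1.* At a limit triple, Lemma 6 shows that $S$ takes one positive value within groups and another between groups. Hence $G=\sigma\Pi$ for some $\sigma>0$, where $\Pi=Q-\mathbf 1\mathbf 1^\top/N$ is an orthogonal projection of rank $g-1$. It follows that $D=\sigma I$, and that the kernel of $D-\tilde G$ has dimension $g-1$.

For large $\beta$, the kernel therefore has dimension at most $g-1$, the rank of $\Phi$ is at least $g-1$, and every $\mu_j$ is positive. By (4), the rank of $\Phi$ is exactly $g-1$.

The function $F_j$ is convex, with gradient $-\mu_j\phi_j$ at $\phi_j$. For every other unit vector $z$,

$$F_j(z)\ge F_j(\phi_j)+\mu_j(1-\langle\phi_j,z\rangle)>F_j(\phi_j).$$

So the minimizer on the sphere is unique, and the original encoder was already invariant. For $r=1$, its representations are close to the vertices of a regular simplex. They are affinely independent, and the encoder is sample optimal.

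*Part 2.* Let $P$ be the orthogonal projection onto the kernel of $D-\tilde G$, and let $k$ be its rank. The positive part of $\tilde G$ has Frobenius norm $\|G\|_F$. Therefore

$$k=\mathrm{tr}\big((I-D)P\big)+\mathrm{tr}(\tilde GP)\le\sqrt k\,\big(\|I-D\|_F+\|G\|_F\big).$$

The strict inequality of Lemma 7 persists for large $\beta$, and $\mathrm{rank}\,\Phi\le k$ by (4). The representatives were arbitrary, so the claim follows. ∎

**Proof of Corollary 1.** If $b>b^*(\theta)$, Proposition 1 gives $r(\theta)=1$ eventually, and part 1 of Theorem 3 applies.

If $b<b^*(\theta)$, then $r=r(\theta)\ge2$ eventually. By Lemma 1,

$$\mathbb E\kappa(Z_{(r-1)/N})\le\theta_{r-1}<\theta<1.$$

So $(B-1)(r-1)/N$ stays bounded, since otherwise the left side would tend to $1$ along a subsequence. As $B\to\infty$, we get $r/N\to0$. Part 2 of Theorem 3 bounds the dimension spanned by any choice of representatives by $(1/2+o(1))N<N-1$. They are therefore affinely dependent. ∎

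### B.4 Arbitrary augmentations (Proposition 2)

*Part 1.* Gibbs' inequality gives $\mathrm{CE}(q,s)\ge h(q)$ for every $s$. So $\mathcal L\ge\lambda U_\theta(q)$, which rearranges to the stated inequality. The first bracket is nonnegative by the definition of $\alpha^*$.

For the second bracket, first suppose that $p$ is rational. Split its atoms into $n\ge2$ pieces of equal mass, and regard each piece as a class. The polygonal line of Theorem 1 lies above the convex function $t\mapsto\ell(e^t/n)$. Identity (1), Jensen's inequality and the chain rule give

$$\log B+h(q)-H_B(q)\ge\sum_m\pi_m\,\ell\big(e^{H(u^m)}/n\big)\ge\ell\big(e^{h(q)-H(\pi)}\big)\ge\ell(\alpha_q).$$

Both ends are continuous in $p$, so the inequality holds for every $p$.

*Part 2.* Divide the clusters among the groups, giving each group $\lfloor C/g\rfloor$ or $\lceil C/g\rceil$ of them. Let $q_0$ be uniform on the clusters of the input's group. Linear interpolation of the logarithm gives

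$$h(q_0)\ge\log\frac Cg-\frac1{8\lfloor C/g\rfloor^2}\ge\log\frac Cg-\frac{g^2}{2C^2}.$$

By (3), $U_\theta(q_0)=\ell(1/g)-\theta h(q_0)-\log B$. By Lemma 1, $\psi(1/g)-\psi(\alpha^*)\le\frac12\log^2(g\alpha^*)$. Hence

$$\lambda U_\theta(q_0)\le\mathcal L^*+\frac\lambda2\Big(\log^2(g\alpha^*)+\frac{\theta g^2}{C^2}\Big).$$

Take $q=(1-\eta)q_0+\eta/C$. Concavity of entropy gives $H_B(q)\ge H_B(q_0)$. Draw $\hat M\sim q(\cdot|X)$ by first choosing a mixture component. If $q_0$ is chosen and both views lie in one group, then

$$-\log q(\hat M|X^+)\le-\log q_0(\hat M|X)+2\eta.$$

The remaining event has probability at most $2\eta$, and on it the loss is at most $\log(C/\eta)$. So $\mathrm{CE}(q,q)\le h(q_0)+2\eta\log(eC/\eta)$, which proves the claim. ∎
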